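# Neural Oscillators of Minimal Width are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layer neural oscillators can approximate every causal and continuous operator between time-dependent signals. The known construction has three layers, whose widths grow with the accuracy. We show that the least width needed for $p$ inputs and $q$ outputs is exactly $\max(p,q)$, for every smooth nonlinear activation with the usual normalization. In particular, a chain with one oscillator per layer is universal for scalar signals. For activations such as $\tanh$, a single infinite network of this width, with fixed weights and biases, serves all operators at once: only the read-out changes. We also lower the required depth from three to two, which is optimal for $p\ge2$. The width theorem rests on a multiplexing lemma, by which one scalar signal carries and multiplies arbitrarily many features at separate frequencies.

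## 1 Introduction

Networks of oscillators underlie several sequence models, including CoRNN [12], UnICORNN [13] and LinOSS [14]. They are also used as physical neural networks [17]. In a physical device every coupling has to be built, so it matters how little wiring a universal network needs.

Lanthaler, Rusch and Mishra [9] proved that multi-layer neural oscillators with a linear read-out approximate all causal and continuous operators, uniformly on compact sets. They use three layers of unbounded width, and their proof requires a non-polynomial activation. Rusch and Rus [14] proved universality for a layer of harmonic oscillators followed by a static neural network. Huang, Zuev, Xia and Beer [6] obtained error bounds for second-order systems with such a nonlinear read-out. Álvarez-López, Ortega and Rossmannek [1] treated first-order recurrent networks with an affine read-out and any Lipschitz non-affine activation. None of these theorems bounds the width of the dynamical layers independently of the accuracy.

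Bounded width has been studied for other architectures. Feed-forward networks of width $p+q+2$ are universal [8], while width $p$ fails for monotone activations [7]. For recurrent $\tanh$ networks in discrete time, Song, Hwang, Lee and Kang [15] showed that width $p+q+3$ suffices. The constructions in [8, 15] reserve neurons for carrying the input and for accumulating the output. A chain of single oscillators has no room for either. Can it still be universal?

We answer this question and strengthen the theorem of [9] in three ways.

- **Width.** The minimal width for universality is $\max(p,q)$. For $p=q=1$, one oscillator per layer is enough.
- **Depth.** Two layers are enough, and one layer is not when $p\ge2$. Both the width and the depth theorem hold for every nonlinear activation in the class of [9], polynomials included.
- **Fixed weights.** For bounded, strictly increasing activations, the hidden parameters of a network of minimal width can be chosen independently of the operator, the input set and the accuracy.

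Several ingredients have earlier sources. Linearizing a neuron by rescaling is taken from [9, Lemma 3.6]. Our density lemma is a variant of the fundamental lemma of [9] and of the Stone–Weierstrass argument of Boyd and Chua [3]. Multiplexing has been used to imitate large networks, in frequency [5] and in time [2, 16]. Selecting products by resonance is a technique from nonholonomic control [11], and building products from a second Taylor coefficient appears in [8]. The one-layer obstruction is an instance of the one for ridge functions [10]. The passage to fixed weights follows the Baire argument for universal families [4].

## 2 Neural Oscillators

**Multi-layer neural oscillators.** We use the architecture of [9]. An input $u:[0,T]\to\mathbb R^p$ is mapped to an output $z:[0,T]\to\mathbb R^q$ by
$$
\begin{aligned}
y^0&=u,\\
\ddot y^\ell&=\sigma\big(w^\ell\odot y^\ell+V^\ell y^{\ell-1}+b^\ell\big),\qquad y^\ell(0)=\dot y^\ell(0)=0,\qquad \ell=1,\dots,L,\\
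z&=Ay^L+c .
\end{aligned}\tag{2.1}
$$
Here $y^\ell,w^\ell,b^\ell\in\mathbb R^{m_\ell}$, $V^\ell$ and $A$ are matrices, and $\odot$ is the componentwise product. The *depth* is $L$ and the *width* is $\max_\ell m_\ell$.

**Activation.** As in [9], $\sigma\in C^\infty(\mathbb R)$ with $\sigma(0)=0$ and $\sigma'(0)=1$. Throughout, we assume that $\sigma$ is not the identity. This is necessary, since otherwise $z$ is affine in $u$. Our approximation statements include the existence of the solution on $[0,T]$ for all inputs considered.

### 2.1 Examples and building blocks

Let $If(t)=\int_0^tf(\tau)\,d\tau$. Below, $\xi$ denotes an affine function of the preceding layer.

**Chain.** If every $m_\ell=1$, each oscillator is driven only by its predecessor. We call such a network a *chain*.

**Integrating neuron.** A neuron with $w=0$ has output $I^2\sigma(\xi)$.

**Harmonic neuron.** This is the linear equation $\ddot y=-\omega^2y+\xi$, with $\dot y(0)=0$ and *arbitrary* $y(0)$. The value $\omega=0$ is allowed. Harmonic neurons are not of the form (2.1), but Lemma 3.6 will permit their use. A layered network of integrating and harmonic neurons is called *ideal*.

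## 3 Universality of Narrow and Shallow Neural Oscillators

### 3.1 Setting

**Input signal.** Inputs belong to $C_0([0,T];\mathbb R^p)$, the continuous functions vanishing at $t=0$, with the supremum norm. We let $K$ be a compact subset of this space.

**Operators of interest.** We consider continuous operators $\Phi:C_0([0,T];\mathbb R^p)\to C_0([0,T];\mathbb R^q)$ that are *causal*, meaning that $\Phi(u)(t)$ depends only on $u|_{[0,t]}$. The goal is
$$
\sup_{u\in K}\ \sup_{t\in[0,T]}|\Phi(u)(t)-z(t)|\le\epsilon. \tag{3.1}
$$

**Causal functions.** Let $\mathcal A=\mathcal A(K)$ be the Banach algebra of continuous $a:K\times[0,T]\to\mathbb R$ such that $a(u,t)$ depends only on $t$ and $u|_{[0,t]}$. Its norm $\|\cdot\|$ is the supremum norm. Each $a\in\mathcal A$ is constant at $t=0$, and $\mathcal A_0$ is the subspace where this constant is zero. An operator $\Phi$ defines an element of $\mathcal A_0^q$, and we prove Theorems 3.1 and 3.2 for all targets in $\mathcal A_0^q$.

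For $\kappa\in L^1(0,T)$ we write
$$(\kappa*a)(u,t)=\int_0^t\kappa(t-\tau)a(u,\tau)\,d\tau .$$
Then $\kappa*a\in\mathcal A_0$ and $\|\kappa*a\|\le\|\kappa\|_{L^1}\|a\|$.

### 3.2 Universal approximation theorems

**Theorem 3.1 (Minimal width).** *For all $\Phi$, $K$ and $\epsilon>0$, there is a network (2.1) satisfying (3.1) whose layer sizes have the form*
$$
(m_1,\dots,m_L)=(p,\dots,p,\ 1,\dots,1,\ q,\dots,q). \tag{3.2}
$$
*In particular, chains are universal when $p=q=1$.*

**Theorem 3.2 (Two layers).** *For all $\Phi$, $K$ and $\epsilon>0$, there is a network (2.1) with $L=2$ satisfying (3.1).*

The width is optimal for all $p,q$, and the depth is optimal for $p\ge2$.

**Proposition 3.3 (Optimality).** *For each of the following classes there are $\Phi$, $K$ and $\epsilon>0$ such that no network in the class satisfies (3.1):*

- *(a) networks with $m_1<p$;*
- *(b) networks with $m_L<q$;*
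- *(c) networks with $L=1$, provided $p\ge2$.*

At the minimal width, the hidden parameters need not depend on the task.

**Theorem 3.4 (One network for all operators).** *Let $\sigma$ be bounded and strictly increasing. There is an infinite sequence of layers $(w^\ell,V^\ell,b^\ell)_{\ell\ge1}$ of size $\max(p,q)$, depending only on $\sigma,p,q,T$, with the following property. For all $\Phi$, $K$ and $\epsilon>0$, there are $L$, $A$ and $c$ such that $z=Ay^L+c$ satisfies (3.1). The sequences with this property are residual in the product topology.*

Thus one fixed $\tanh$ chain approximates every scalar operator. One only chooses an oscillator to observe, a gain and an offset.

**Remark 3.5 (Reciprocal coupling).** A chain has the form $\ddot y=\sigma(Wy+Vu+b)$ with $W$ lower bidiagonal. Insert the entries $W_{\ell-1,\ell}=\eta W_{\ell,\ell-1}$. Then $\mathrm{diag}(\eta,\dots,\eta^L)W$ is symmetric, and by continuous dependence the output changes arbitrarily little as $\eta\downarrow0$. Hence chains with symmetric nearest-neighbour couplings and unequal masses are also universal. The device of ordering the masses is from [9, Section 2.1].

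### 3.3 Outline of the Proof

We describe the proof of Theorem 3.1. All details are given in the Supplementary Material (**SM**).

**Harmonic neurons are admissible.** The first lemma lets us work with ideal networks.

**Lemma 3.6.** *Replace some neurons of (2.1) by harmonic neurons, and suppose that the resulting system has a solution on $[0,T]$ for every $u\in K$. Then its output is a uniform limit of outputs of networks (2.1) with the same layer sizes.*

**Convolutions generate all causal functions.** We will use the kernels
$$
\kappa_\delta(t)=\frac{\delta t-\sin\delta t}{\delta^3}=\sum_{n\ge0}\frac{(-\delta^2)^n\,t^{2n+3}}{(2n+3)!},\qquad\delta\ge0 .
$$
The Laplace transform of $\kappa_\delta$ is $1/(\zeta^2(\zeta^2+\delta^2))$, and $\kappa_0*a=I^4a$. We also fix mollifiers $\rho_\eta\in C_c^\infty(0,\eta)$, nonnegative and of integral one.

**Lemma 3.7.**

- *(a) For $a\in\mathcal A_0$, we have $\rho_\eta*a\to a$ as $\eta\to0$. For each $n\ge1$, $I^n\mathcal A$ is dense in $\mathcal A_0$.*
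- *(b) Each of the families $\{\kappa_\delta\}_{\delta\ge0}$ and $\{\sin\omega t\}_{\omega>0}$ has dense span in $L^1(0,T)$.*
- *(c) Let $F_1,\dots,F_n\in\mathcal A$, with $F_1$ nowhere zero. Suppose that, for every $t$, the restrictions $F_i(u,\cdot)|_{[0,t]}$ together determine $u|_{[0,t]}$. If $\mathcal K$ has dense span in $L^1(0,T)$, then polynomials in the functions $\kappa*F_i$, $\kappa\in\mathcal K$, are dense in $\mathcal A$.*

**A harmonic chain filters many frequencies at once.** A *signal* is a finite sum
$$X(u,t,\theta)=\sum_{k\ge0}X_k(u,t)\cos k\theta,$$
with integer frequencies $k$ and *envelopes* $X_k\in\mathcal A$. For a large parameter $\Omega$ we put $X^\Omega(u,t)=X(u,t,\Omega t)$. All error terms are uniform on $K\times[0,T]$. The symbol $o(1)$ refers to $\Omega\to\infty$ with all other parameters fixed.

**Lemma 3.8.** *Let $S,C$ be disjoint finite sets of positive integers, not both empty, and let $\delta_k\ge0$ for $k\in S$. For large $\Omega$ there are kernels $g_\Omega$, bounded on $[0,T]$ uniformly in $\Omega$, with the following properties.*

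- *(a) Given $\gamma\in\mathbb R$ and $h(\theta)=\sum_{k\in S\cup C}\beta_k\cos k\theta$, there is a chain of $4|S|+|C|$ harmonic neurons that maps $I^2\xi$ to $\gamma\,g_\Omega*\xi+h(\Omega t)$ for every continuous $\xi$.*
- *(b) If $S=\emptyset$, then $g_\Omega(t)=t+O(1/\Omega)$.*
- *(c) If $S\ne\emptyset$, there are real $c_k\neq0$, depending only on $S$ and $C$, such that every signal $X$ satisfies*
$$g_\Omega*X^\Omega=\sum_{k\in S}c_k\,(\kappa_{\delta_k}*X_k)\cos(k\Omega t)+o(1).$$

We call this chain the *$(S,C)$-filter* with *gain* $\gamma$ and *carrier* $h$. It keeps the frequencies in $S$, convolves each of their envelopes with its own kernel, and adds pure tones.

**One nonlinear neuron multiplies many envelopes.** There is an interval on which $\sigma''\neq0$. Since $\sigma'$ is strictly monotone there, we can fix $b$ with $\sigma'(b)\sigma''(b)\ne0$. Choose $\lambda>0$ so small that all values of $b+\lambda I^2u_i$, $u\in K$, lie in an interval on which $\sigma'$ is injective and nonzero. Then
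$$F_i=\sigma'(b+\lambda I^2u_i),\qquad i=1,\dots,p,$$
satisfy the hypotheses of Lemma 3.7(c). Put $\mathcal Q_0=\{\gamma F_i:\gamma\in\mathbb R,\ 1\le i\le p\}$ and, for $r\ge1$,
$$
E_r=\mathbb R\cup\{\kappa_\delta*Q:\ \delta\ge0,\ Q\in\mathcal Q_{r-1}\},\qquad
\mathcal Q_r=\operatorname{span}\{aa':a,a'\in E_r\}.
$$
Each $E_r$ is closed under multiplication by scalars.

Call a signal $X$ *realizable* if, for every $\eta>0$ and all sufficiently large $\Omega$, there is an ideal network with layer sizes $(p,\dots,p,1,\dots,1)$ whose last neuron $Y$ satisfies $\|Y-X^\Omega\|\le\eta$.

**Lemma 3.9 (Multiplexing Lemma).** *For every $r\ge1$, each signal with $X_0=0$ and all envelopes in $E_r$ is realizable.*

The frequencies in this lemma are arbitrary, and this drives the induction. To produce $aa'$ at frequency $k$, we place $a$ and $a'$ at two high frequencies whose difference is $k$.

**The envelopes are dense.**

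**Lemma 3.10.** *The closures of the spaces $\mathcal Q_r$, $r\ge1$, increase with $r$, and their union is dense in $\mathcal A$.*

**The last layers remove the oscillation.**

**Lemma 3.11.** *If $a_1,\dots,a_q\in E_r$, then $(I^6a_1,\dots,I^6a_q)$ is a uniform limit of outputs of ideal networks with layer sizes (3.2).*

**Combining the ingredients.** Theorem 3.1 follows from these lemmas in **SM** B.7. Theorem 3.4 is deduced from it in **SM** A, using the fact that a generic layer loses no information.

**Two layers suffice.** The third layer in [9] undoes a double integration. By Lemma 3.7(a), that integration can be absorbed into the target instead. Polynomial activations need a further observation: a very stiff neuron computes the local inverse of $\sigma$, which is not a polynomial. Theorem 3.2 is proved in **SM** C, and Proposition 3.3 in **SM** D.

## 4 Discussion

The only width restrictions on universality are the two evident ones: the first layer must see the whole input, and the last must span the output. Between them, information may pass through single oscillators. Continuous time makes this possible, because one scalar trajectory has room for arbitrarily many envelopes.

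The results are qualitative. The construction uses long chains, high frequencies and large gains, and we give no bounds on them. A time discretization must resolve these frequencies, so we make no claim for a fixed step size. Noise sensitivity and trainability are not addressed either.

One case of the depth question remains open. For $p=1$ we show that two layers suffice, but we do not decide whether one layer does. The obstruction in Proposition 3.3(c) needs two input directions.

---

# Supplementary Material

## A Universality with fixed weights

We deduce Theorem 3.4 from Theorem 3.1 and Lemma 3.7. Let $m=\max(p,q)$. Since $\sigma$ is bounded, all solutions exist on $[0,T]$. They depend continuously on the input and the parameters.

**Step 1: (Layers lose no information)** If $V^\ell$ is injective, the identity
$$V^\ell y^{\ell-1}=\sigma^{-1}(\ddot y^\ell)-w^\ell\odot y^\ell-b^\ell$$
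shows that $y^\ell|_{[0,t]}$ determines $y^{\ell-1}|_{[0,t]}$. Such a layer therefore maps any compact input set $K$ homeomorphically onto a compact set $K'$. Two inputs agree on $[0,t]$ exactly when their images do, so the layer identifies $\mathcal A_0(K)$ with $\mathcal A_0(K')$.

**Step 2: (Baire's theorem)** Let $B$ be the set of $y\in C^1([0,T];\mathbb R^m)$ with $y(0)=\dot y(0)=0$ such that each $\dot y_i$ is Lipschitz with constant $\sup|\sigma|$. This set is compact in $C_0([0,T];\mathbb R^m)$ and contains every possible output of the first layer. Regard the layers $\ell\ge2$ as a network with input $y^1\in B$.

Choose a dense sequence $(G_j)$ in the separable space $\mathcal A_0(B)^q$. Let $U_{j,n}$ be the set of parameter sequences for which some $L\ge2$, $A$ and $c$ give
$$\sup_{B\times[0,T]}|Ay^L+c-G_j|<1/n .$$
By continuous dependence, $U_{j,n}$ is open in the product topology.

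It is also dense. A basic open set constrains only finitely many layers $\ell\le L_0$, and we can choose these with injective $V^\ell$. By Step 1, $G_j$ is then an element of $\mathcal A_0(B')^q$, where $B'$ is the image of $B$ under $y^1\mapsto y^{L_0}$. Theorem 3.1, with input dimension $m$, supplies further layers of size at most $m$ that approximate it. We pad them to size $m$ with unused neurons.

Injectivity of a given $V^\ell$ is likewise an open and dense condition. The parameter space is completely metrizable. Hence the sequences that lie in all $U_{j,n}$ and have all $V^\ell$ injective form a dense $G_\delta$ set.

**Step 3: (Conclusion)** Fix such a sequence, and let $\Phi$ and $K$ be given. By Step 1, $\Phi$ defines an element of $\mathcal A_0(K')^q$, where $K'\subset B$ is the image of $K$ under the first layer. Apply Lemma 3.7(c) on $K'$ to the functions $1,y^1_1,\dots,y^1_m$. It approximates $\Phi$ by polynomials in their convolutions. We may drop the constant terms, because $\Phi$ vanishes at $t=0$. These polynomials belong to $\mathcal A_0(B)^q$, so the $G_j$ approximate $\Phi$ on $K'$. Membership in all $U_{j,n}$ now gives (3.1). ∎

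## B Proof of Theorem 3.1

### B.1 Proof of Lemma 3.6

Subtract from each harmonic neuron its initial displacement. This changes only the biases and $c$, so we may assume zero initial data. For $s>0$, replace every harmonic neuron by
$$\ddot y=s^{-1}\sigma\big(s(-\omega^2y+\xi)\big).$$
In the variable $sy$, this is a neuron of the form (2.1), with its outgoing weights divided by $s$.

As $s\to0$, the functions $x\mapsto s^{-1}\sigma(sx)$ converge to the identity in $C^1$ on bounded sets. The original trajectories are bounded uniformly over the compact set $K$. Gronwall's inequality on a bounded neighbourhood of these trajectories gives existence on $[0,T]$ for small $s$, and uniform convergence. ∎

### B.2 Proof of Lemma 3.7

(a) Extended by zero to negative times, $a$ is uniformly continuous. Hence $\rho_\eta*a\to a$. Moreover, $\rho_\eta*a=I^n(\rho_\eta^{(n)}*a)$.

(b) Suppose that $f\in L^\infty(0,T)$ annihilates all $\kappa_\delta$. Expanding in $\delta$ gives $\int_0^Tf(t)\,t^{2n+3}dt=0$ for all $n\ge0$. Polynomials in $t^2$ are dense in $C[0,T]$, so $f=0$. For the sines, use the powers $t^{2n+1}$ in the same way.

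(c) Suppose that all $\kappa*F_i$ take the same values at $(u,t)$ and $(u',t')$. By density of the span of $\mathcal K$,
$$F_i(u,t-\tau)\,\mathbf 1_{\tau\le t}=F_i(u',t'-\tau)\,\mathbf 1_{\tau\le t'}\qquad\text{for a.e. }\tau\in[0,T].$$
Since $F_1$ is nowhere zero, $t=t'$. Continuity and the hypothesis then give $u=u'$ on $[0,t]$; for $t=0$ this holds trivially. Thus every element of $\mathcal A$ takes the same value at the two points. The claim follows from the Stone–Weierstrass theorem, applied to the quotient of $K\times[0,T]$ that identifies such points. ∎

### B.3 Proof of Lemma 3.8

**Step 0: (Averaging)** Let $\phi$ be continuous and $2\pi$-periodic with mean $\bar\phi$. For $\kappa\in C[0,T]$ and $a\in\mathcal A$,
$$
\kappa*\big(\phi(\Omega\,\cdot)\,a\big)=\bar\phi\;\kappa*a+o(1). \tag{B.1}
$$
Indeed, $\phi(\Omega\,\cdot)$ is bounded and converges weak-$*$ to $\bar\phi$. The convergence is therefore uniform on the compact subset $\{\mathbf 1_{[0,t]}\,\kappa(t-\cdot)\,a(u,\cdot):u\in K,\ t\in[0,T]\}$ of $L^1$.

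**Step 1: (The chain)** For each $k\in S$, take the four frequencies $k\Omega$, $k\Omega$, $k\Omega+\delta_k$ and $k\Omega-\delta_k$. For each $k\in C$, take $k\Omega$ once. List them all as $\omega_1,\dots,\omega_n$, and consider
$$\ddot y_j=-\omega_j^2y_j+y_{j-1},\qquad j=1,\dots,n .$$
Let $P(\zeta)=\zeta^2\prod_j(\zeta^2+\omega_j^2)$, which has degree $N=2n+2$. With zero initial data and $y_0=I^2\xi$, the output is $y_n=G*\xi$, where
$$G(t)=\frac1{2\pi\mathrm i}\oint\frac{e^{\zeta t}}{P(\zeta)}\,d\zeta$$
and the contour encloses all roots. Changing the input weight multiplies this output by any desired constant.

To add the carrier, set $h_n(t)=h(\Omega t)$ and $h_{j-1}=\ddot h_j+\omega_j^2h_j$. Every frequency of $h_n$ occurs among the $\omega_j$, so $h_0=0$. All $h_j$ are even, so $\dot h_j(0)=0$. Hence $(h_j)$ solves the unforced chain with initial displacements $h_j(0)$. By superposition, (a) holds whenever $g_\Omega$ is a constant multiple of $G$.

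**Step 2: (The kernel)** The roots of $P$ form clusters around the points $\mathrm ik\Omega$. The cluster size is $n_k=4$ for $|k|\in S$, $n_k=1$ for $|k|\in C$, and $n_0=2$. Surround each cluster by a circle of fixed radius $R>\max(1,\max_k\delta_k)$. These circles are disjoint for large $\Omega$, and $|e^{\zeta t}|\le e^{RT}$ on them. For $|x|=R$,
$$
P(\mathrm ik\Omega+x)=\Omega^{N-n_k}\,d_k\,p_k(x)\,\big(1+O(1/\Omega)\big),\qquad
d_k=\prod_{k'\ne k}\big(\mathrm i(k-k')\big)^{n_{k'}},
$$
where the product runs over the other clusters. In the three cases, $p_k(x)$ equals $x^2(x^2+\delta_{|k|}^2)$, $x$ and $x^2$, respectively. If $n_k$ is even, then so is $N-n_k$. In that case $d_k$ is real and nonzero, and $d_{-k}=d_k$.

The cluster at $\mathrm ik\Omega$ contributes $O(\Omega^{n_k-N})$ to $G$, so the largest clusters dominate. If $S=\emptyset$, we obtain
$$g_\Omega:=d_0\,\Omega^{N-2}G=t+O(1/\Omega),$$
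which is (b). If $S\ne\emptyset$, we obtain
$$
g_\Omega:=\Omega^{N-4}G=\sum_{k\in S}\frac2{d_k}\,\kappa_{\delta_k}(t)\cos(k\Omega t)+O(1/\Omega).
$$
In both cases, $g_\Omega$ is bounded uniformly in $\Omega$.

**Step 3: (Conclusion)** Write $\cos(k\Omega(t-\tau))=\operatorname{Re}(e^{\mathrm ik\Omega t}e^{-\mathrm ik\Omega\tau})$. For $k\ge1$ and $k'\ge0$, the mean of $e^{-\mathrm ik\theta}\cos k'\theta$ is $1/2$ if $k'=k$, and zero otherwise. Applying (B.1) to each term of $X$ gives (c) with $c_k=1/d_k$. ∎

### B.4 Proof of the Multiplexing Lemma 3.9

Separate the constant envelopes from the others, and write
$$
X=\sum_{k\in S}(\kappa_{\delta_k}*Q_k)\cos k\theta+h(\theta),\qquad h(\theta)=\sum_{k\in C}\beta_k\cos k\theta,
$$
with $Q_k\in\mathcal Q_{r-1}$ and $S\cap C=\emptyset$. Adding a zero term if necessary, we may assume $S\ne\emptyset$. Let $c_k$ be the constants of the $(S,C)$-filter. We use induction on $r$. Below, $s$ and $\eta'$ lie in $(0,1]$, and the constants in $O(\cdot)$ do not depend on $s$, $\eta'$ or $\Omega$.

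**Step 1: (The case $r=1$)** Here $Q_k=\gamma_kF_{i(k)}$. For $i=1,\dots,p$, set
$$h_i(\theta)=\sum_{k\in S:\ i(k)=i}\frac{\gamma_k}{c_k}\cos k\theta .$$
We build $p$ parallel chains of equal length. Chain $i$ starts with a harmonic neuron producing $I^2u_i$. It continues with the $(\emptyset,S)$-filter of gain $\lambda$ and carrier $sh_i$, and ends with an integrating neuron of bias $b$. By Lemma 3.8(a,b), the outputs of these chains sum to $I^2\xi$, where
$$
\xi=\sum_i\sigma\big(b+\lambda I^2u_i+sh_i(\Omega t)+O(1/\Omega)\big)=Z^\Omega+O(s^2)+O(1/\Omega).
$$
Here Taylor's formula gives the signal
$$
Z=\sum_i\sigma(b+\lambda I^2u_i)+s\sum_{k\in S}\frac{Q_k}{c_k}\cos k\theta .
$$
Feed the sum into the $(S,C)$-filter with gain $1/s$ and carrier $h$. By Lemma 3.8(c) and the uniform bound on $g_\Omega$, the output is $X^\Omega+O(s)+o(1)$. Choosing first $s$ small and then $\Omega$ large proves that $X$ is realizable.

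**Step 2: (Choice of frequencies)** Let $r\ge2$. By the definition of $\mathcal Q_{r-1}$, there are finitely many triples $(k_\alpha,a_\alpha,a'_\alpha)\in S\times E_{r-1}\times E_{r-1}$, indexed by $\alpha=1,2,\dots$, such that
$$\frac{Q_k}{c_k}=\sum_{\alpha:\ k_\alpha=k}a_\alpha a'_\alpha,\qquad k\in S.$$
With $M=\max S$, define
$$
U=\sum_\alpha\Big[a_\alpha\cos(3\alpha M\theta)+a'_\alpha\cos\big((3\alpha M+k_\alpha)\theta\big)\Big].
$$
The frequencies in this sum are distinct and positive, so $U$ is realizable by the induction hypothesis.

All frequencies of $U$ exceed $M$, and so do their pairwise sums. Two frequencies with different indices $\alpha$ differ by at least $2M$. Therefore, for $k\in S$, the coefficient of $\cos k\theta$ is zero in $U$ and equals $Q_k/c_k$ in $U^2$.

**Step 3: (Mixing)** For large $\Omega$, take a network whose last neuron satisfies $\|Y-U^\Omega\|\le\eta'$. Append an integrating neuron with output $I^2\sigma(b+sY)$. We have
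$$
\sigma(b+sY)=\sigma(b)+s\,\sigma'(b)\,U^\Omega+\tfrac12s^2\sigma''(b)\,(U^2)^\Omega+O(s^3)+O(s\eta').
$$
Now append the $(S,C)$-filter with gain $2/(s^2\sigma''(b))$ and carrier $h$. By Step 2 and Lemma 3.8, its output is
$$X^\Omega+O(s)+O(\eta'/s)+o(1).$$
Choose $s$, then $\eta'$, and then $\Omega$. Every appended layer has size one, so $X$ is realizable. ∎

### B.5 Proof of Lemma 3.10

Let $W_r$ be the closed span of $E_r$. Since $1\in E_r$, the closure $\overline{\mathcal Q_r}$ contains $W_r$, as well as all products of two elements of $W_r$.

We claim that $\overline{\mathcal Q_r}\subset W_{r+1}$. Let $Q\in\mathcal Q_r$. Both spaces contain the constants, so we may assume $Q\in\mathcal A_0$. By definition, $\kappa_\delta*Q\in W_{r+1}$ for all $\delta$. Lemma 3.7(b) extends this to $\kappa*Q$ for every $\kappa\in L^1$. Taking $\kappa=\rho_\eta$ and using Lemma 3.7(a) gives $Q\in W_{r+1}$.

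Thus $W_r\subset\overline{\mathcal Q_r}\subset W_{r+1}$, and the union of these spaces is an algebra. It contains the constants and all $\kappa_\delta*F_i$. By Lemma 3.7(b,c), it is dense in $\mathcal A$. ∎

### B.6 Proof of Lemma 3.11

**Step 1: (A reference wave)** We construct a cosine polynomial $\chi$ and an integer $n\ge1$ such that
$$
\int_0^{2\pi}\sigma(\chi(\theta))\,d\theta=0,\qquad
\mu:=\frac1{2\pi}\int_0^{2\pi}\sigma'(\chi(\theta))\cos n\theta\,d\theta\ne0. \tag{B.2}
$$
Choose $x_*\neq0$ with $\sigma''(x_*)\ne0$. Then choose $x_0\in(0,|x_*|)$ with $\sigma(-x_0)<0<\sigma(x_0)$. For $|x|\le x_0$, consider
$$\chi(\theta)=x+(x_*-x)\cos^{2d}(\theta/2),$$
a cosine polynomial of degree $d$. As $d\to\infty$, the mean of $\sigma(\chi)$ tends to $\sigma(x)$. For large $d$, the intermediate value theorem thus gives an $x$ for which this mean is zero.

The range of $\chi$ is a nondegenerate interval with endpoint $x_*$, so $\sigma'(\chi)$ is not constant. Being even and continuous, it has a nonzero cosine coefficient of some order $n\ge1$. This proves (B.2).

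**Step 2: (The output chains)** By Lemma 3.9, the signal $X=\sum_{j=1}^qa_j\cos(jn\theta)$ is realizable. For large $\Omega$, take a network with $\|Y-X^\Omega\|\le\eta$. Attach to $Y$ the following $q$ parallel chains, all of the same length.

Chain $j$ starts with a harmonic neuron producing $I^2Y$. It continues with the filter for
$$S=\{jn\},\qquad\delta_{jn}=0,\qquad C=\{jk:1\le k\le d,\ k\ne n\}.$$
The gain is $s/c_{jn}$, and the carrier is $\chi(j\theta)$ minus its constant term. The chain ends with an integrating neuron whose bias is that constant term. By Lemma 3.8, this neuron has the argument
$$\chi(j\Omega t)+s\,(I^4a_j)\cos(jn\Omega t)+O(s\eta)+o(1).$$

**Step 3: (Conclusion)** By Taylor's formula, the output of chain $j$ is
$$
y_j=I^2\Big[\sigma(\chi(j\Omega t))+s\,\sigma'(\chi(j\Omega t))\cos(jn\Omega t)\,I^4a_j\Big]+O(s^2)+O(s\eta)+o(1).
$$
Now (B.1) and (B.2) yield
$$\frac{y_j}{s\mu}=I^6a_j+O(s)+O(\eta)+o(1).$$
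Use the read-out $z_j=y_j/(s\mu)$. Choose $s$ and $\eta$ small, and then $\Omega$ large. ∎

### B.7 Proof of Theorem 3.1

Let $(\Phi_1,\dots,\Phi_q)\in\mathcal A_0^q$. By Lemmas 3.7(a) and 3.10, there are a common index $r$ and $Q_1,\dots,Q_q\in\mathcal Q_r$ such that $(I^{10}Q_j)_j$ is within $\epsilon/3$ of $\Phi$. The functions $a_j=I^4Q_j=\kappa_0*Q_j$ belong to $E_{r+1}$.

Lemma 3.11 gives an ideal network with layer sizes (3.2) whose output is within $\epsilon/3$ of $(I^6a_j)_j=(I^{10}Q_j)_j$. Lemma 3.6 replaces it by a network (2.1) with the same layer sizes, at a further cost of $\epsilon/3$. ∎

## C Proof of Theorem 3.2

Let $\mathcal Z\subset\mathcal A$ be the closure of the set of scalar outputs of two-layer networks. Networks can be placed side by side. Hence $\mathcal Z$ is a linear space containing the constants, and it suffices to prove $\mathcal A_0\subset\mathcal Z$.

**Step 1: (The first layer)** Let $\mathcal L$ be the span of the functions $\kappa*1$ and $\kappa*u_i$, where $\kappa\in C^\infty[0,T]$ vanishes near $0$. This space is invariant under $I$ and under time differentiation. By Lemma 3.7(c), polynomials in elements of $\mathcal L$ are dense in $\mathcal A$.

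A harmonic neuron started from zero convolves its input with $\sin(\omega t)/\omega$. By Lemma 3.7(b), every $\xi\in\mathcal L$ is therefore a uniform limit of linear combinations of harmonic neurons in the first layer. Lemma 3.6 and continuous dependence give the following principle. If $\xi\in\mathcal L$, $w,\beta\in\mathbb R$, and
$$\ddot y=\sigma(wy+\xi+\beta),\qquad y(0)=\dot y(0)=0,$$
has a solution on $[0,T]$ for all $u\in K$, then $y\in\mathcal Z$.

**Step 2: (Non-polynomial $\sigma$)** For $\xi\in\mathcal L$, the map $s\mapsto I^2\sigma(\beta+s\xi)$ is a smooth curve in the closed subspace $\mathcal Z$. Its $n$-th derivative at zero is $\sigma^{(n)}(\beta)I^2(\xi^n)$. For each $n$, some $\beta$ makes the scalar factor nonzero, so $I^2(\xi^n)\in\mathcal Z$. By polarization, $I^2Q\in\mathcal Z$ for every polynomial $Q$ in elements of $\mathcal L$. Step 1 and Lemma 3.7(a) finish this case.

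**Step 3: (Polynomial $\sigma$: a stiff neuron)** Write $\sigma(x)=x+\tilde\sigma(x)$, so that $\tilde\sigma(0)=\tilde\sigma'(0)=0$. For $\omega>0$, put $J_\omega a=\omega\sin(\omega\,\cdot)*a$. Fix $\xi\in\mathcal L$. By the implicit function theorem in $\mathcal A$, the equation
$$x=J_\omega\big(s\xi-\tilde\sigma(x)\big)$$
has a solution depending smoothly on $s$ near zero, with $x=0$ at $s=0$. This solution satisfies $\ddot x=\omega^2(s\xi-\sigma(x))$ with zero initial data. Therefore $y=sI^2\xi-x/\omega^2$ solves
$$\ddot y=\sigma(-\omega^2y+s\omega^2I^2\xi),$$
and $y\in\mathcal Z$ by Step 1. It follows that the Taylor coefficients $x_n$ of $x$ at $s=0$ lie in $\mathcal Z$ for $n\ge2$. They satisfy
$$x_1=J_\omega\xi,\qquad x_n=J_\omega R_n(x_1,\dots,x_{n-1}),\tag{C.1}$$
where the $R_n$ are polynomials without constant term that depend only on $\sigma$.

**Step 4: (The stiff limit)** Let $\mathcal E$ be the algebra of functions whose time derivatives of all orders $k\ge0$ lie in $\mathcal A_0$. Give it the topology of uniform convergence of each derivative. It contains $\mathcal L$. On $\mathcal E$, the operator $J_\omega$ commutes with $\partial_t$, and
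$$J_\omega a-a=-\omega^{-1}\sin(\omega\,\cdot)*\ddot a .$$
Hence $\|\partial_t^k(J_\omega a-a)\|\le T\omega^{-1}\|\partial_t^{k+2}a\|$. In particular, if $a_\omega\to a$ in $\mathcal E$ as $\omega\to\infty$, then $J_\omega a_\omega\to a$ in $\mathcal E$.

Let $\sum_{n\ge1}e_nv^n$ be the power series of the local inverse $\sigma^{-1}(v)$ at zero. Since $x=\sigma^{-1}(s\xi)$ solves $x=s\xi-\tilde\sigma(x)$, the functions $e_n\xi^n$ satisfy (C.1) with $J_\omega$ replaced by the identity. By induction on $n$, we get $x_n\to e_n\xi^n$ in $\mathcal E$ as $\omega\to\infty$. Thus $e_n\xi^n\in\mathcal Z$ for all $n\ge2$.

**Step 5: (Conclusion)** Infinitely many $e_n$ are nonzero, because a polynomial of degree at least two has no polynomial inverse. By polarization, $\mathcal Z$ contains all products of exactly $n$ elements of $\mathcal L$, for arbitrarily large $n$.

Any shorter nonempty product can be padded with factors $\rho_\eta*1\in\mathcal L$. These factors take values in $[0,1]$ and equal one for $t\ge\eta$. The original product lies in $\mathcal A_0$, so the padded products converge to it uniformly as $\eta\to0$. Therefore $\mathcal Z$ contains every polynomial in elements of $\mathcal L$, and $\mathcal Z=\mathcal A$ by Step 1. ∎

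## D Proof of Proposition 3.3

(a) Let $K=\{t\mapsto tv/T:|v|\le1\}$ and $\Phi(u)(t)=(|u(t)|,0,\dots,0)$. If $m_1<p$, some unit vector $v$ satisfies $V^1v=0$. The inputs $tv/T$ and $0$ then produce the same output, while their targets at time $T$ are at distance one. The error is at least $1/2$.

(b) Let $K=\{0\}$ and $\Phi(u)(t)=(t,t^2,\dots,t^q)$. If $m_L<q$, some unit vector $v$ satisfies $v^\top A=0$, so $v\cdot z$ is constant in time. The oscillation of $v\cdot\Phi(0)$ over $[0,T]$ is positive and continuous in $v$. It therefore has a positive minimum on the unit sphere, and the error is at least half of that minimum.

(c) For $U\in O(2)$, let $u_U$ have first two components $U(t/T,\,t^2/T^2)^\top$ and all other components zero. Let $K=\{u_U:U\in O(2)\}$. Define $\Phi$ by
$$\Phi_1(u)(t)=4\big(u_1(t/2)\,u_2(t)-u_2(t/2)\,u_1(t)\big),$$
with its other components zero. This operator is causal and continuous, and $\Phi_1(u_U)(T)=\det U$.

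Consider one neuron $y$ of a one-layer network, and let $v\in\mathbb R^2$ consist of its first two input weights. Its trajectory depends on $U$ only through $U^\top v$. Choose a reflection $R$ with $Rv=v$. The substitution $U\mapsto RU$ preserves this trajectory and the Haar probability measure $dU$, and it reverses the sign of $\det U$. Hence
$$\int_{O(2)}\det U\;y(T;u_U)\,dU=0.$$
Constants are annihilated in the same way, so the identity also holds for the output $z_1$. Consequently,
$$
1=\int_{O(2)}\det U\,\big(\Phi_1(u_U)(T)-z_1(T;u_U)\big)\,dU\le\sup_{u\in K}|\Phi(u)(T)-z(T;u)|,
$$
whatever the number of neurons. ∎
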